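\documentclass[a4paper, conference]{IEEEtran}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ep}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Rcut}[1]{R_{\rm cut}^{(#1)}}

\begin{document}
\title{Optimal Dependence on Accuracy in Computing Exponent Functions
of Source and Channel Coding under the Strong Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The correct decoding exponents of discrete memoryless sources and
channels are values of convex programs. Known methods for the error
exponents also search over a slope parameter. We determine the
unavoidable cost of this difference. Consider algorithms that reach
additive accuracy $\ep$ in time $\ep^{-a}$ times a polynomial in the
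input length, where the alphabets are part of the input. Assuming the
strong exponential time hypothesis, the infimum of $a$ is exactly $1/2$
for the random coding exponent, even for positive channels above the
critical rate. It is exactly $1/2$ for the cutoff rate of lossy source
coding at every fixed negative rational parameter. It is exactly $1$
for the inverse of Marton's exponent, even for uniform sources with
distortion values $0,1,2$. For the correct decoding exponents it is
$0$. The upper bounds need no hypothesis.
\end{abstract}

\section{Introduction}
A discrete memoryless channel (DMC) and a discrete memoryless source
(DMS) with a fidelity criterion each have two exponent functions. The
exponent of correct decoding probability is due to Dueck and K\"orner
\cite{DK} for a DMC and to Csisz\'ar and K\"orner \cite{CK} for a DMS.
The error exponent of a DMC above the critical rate was determined in
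\cite{Gallager,SGB}, and that of a DMS by Marton \cite{Marton}.

Jitsumatsu and Oohama \cite{JO} compute Csisz\'ar and K\"orner's
exponent by updating a joint distribution. Their method also gives a
cutoff rate $\Rcut{\lambda}$ for $0<\lambda\le1$. They remark that a
minimax structure keeps it from applying directly to error exponents,
which correspond to $\lambda<0$.

Arimoto's algorithms \cite{Arimoto} treat error exponents when the slope
parameters are fixed, but the remaining optimization is not convex.
Marton's exponent can even be discontinuous \cite{Ahlswede}, so one
computes its inverse function. Jitsumatsu \cite{J23} does this by a
search over two parameters, and Ye \emph{et al.} \cite{Ye} reduce the
search to one parameter. This leaves the question of whether a better
algorithm can avoid the last search or make it shorter.

We answer this question under the strong exponential time hypothesis
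(SETH). The best possible dependence of the running time on the
accuracy $\ep$ is as follows.
\begin{center}
\begin{tabular}{l|l}
Quantity & Time\\ \hline
Both correct decoding exponents & $\ep^{-o(1)}$\\
$\Rcut{\lambda}$, $0<\lambda\le1$ & $\ep^{-o(1)}$\\
$\Rcut{\lambda}$, any fixed rational $\lambda<0$ & $\ep^{-1/2\pm o(1)}$\\
Random coding exponent & $\ep^{-1/2\pm o(1)}$\\
Inverse of Marton's exponent & $\ep^{-1\pm o(1)}$
\end{tabular}
\end{center}
Factors polynomial in the input length are ignored. Thus a plain grid
search is optimal in the last two cases. For the cutoff rate with
$\lambda<0$, the optimum is attained by a coarse grid together with a
concave maximization in each cell.

The main work lies in the lower bounds, which apply to all algorithms.
Earlier negative results on information quantities concern Turing
computability of the reliability function \cite{BD} and NP-hardness of
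problems with an auxiliary random variable \cite{BV}. The closest
techniques come from optimization. A single nonconvex direction is
known to cause NP-hardness \cite{PV,Matsui}, as is a single parameter in
the matrix of a linear program \cite{BGP,BCLL}. We borrow the idea of
storing an assignment in the digits of one real number
\cite{Matsui,BGP}, and the product variables of Sherali and Adams
\cite{SA}. Exact exponents require two further ingredients. One is a
linear system that reads $n$ bits with a margin of almost $2^{-n}$. The
other is a family of sources and channels whose objective function is
constant, exactly or to high order, on an interval of slopes.

The lower bounds concern the worst case, with growing alphabets and
high accuracy. They do not say that small examples are difficult. They
show that the analogy between source and channel coding extends to the
cost of computation for correct decoding exponents and, under SETH,
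fails for error exponents.

\section{Exponent Functions and Their Precision Exponents}
Let $\X$ and $\Y$ be finite alphabets. Logarithms are natural. A source
is given by a positive distribution $P$ on $\X$, a distortion measure
$d(x,y)\ge0$ with $\min_y d(x,y)=0$ for each $x$, and a level
$\Delta\ge0$. Write $R(\Delta|q)$ for the rate distortion function of a
distribution $q$ on $\X$. Csisz\'ar and K\"orner's exponent and the
inverse of Marton's exponent are
\begin{align*}
G_{\rm CK}(R)&:=\min_q\{|R(\Delta|q)-R|^++D(q\|P)\},\\
R_{\rm M}(E)&:=\max_{q:\,D(q\|P)\le E}R(\Delta|q).
\end{align*}
The cutoff rate of \cite{JO} and its continuation to negative
parameters are
\begin{align*}
\Rcut{\lambda}&:=\min_q\{R(\Delta|q)+\lambda^{-1}D(q\|P)\},
 &&0<\lambda\le1,\\
\Rcut{-\rho}&:=\max_q\{R(\Delta|q)-\rho^{-1}D(q\|P)\},&&\rho>0.
\end{align*}
The supporting line of slope $\rho$ to Marton's exponent meets the rate
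axis at $\Rcut{-\rho}$. Also, $\rho\Rcut{-\rho}$ is the guessing
exponent of Ar{\i}kan and Merhav \cite{AM}.

For $\nu\ge0$ and a distribution $p$ on $\Y$, put
\[
f_x(\nu,p):=-\log\sum_y p(y)e^{-\nu d(x,y)}.
\]
We need the following known expressions; see \cite{J23}.

\begin{lemma}\label{lm:param}
We have
\begin{align}
\Rcut{-\rho}&=\sup_{\nu\ge0}\min_p
\Big\{\frac1\rho\log\sum_xP(x)e^{\rho f_x}-\nu\Delta\Big\},
\label{eq:cut}\\
R_{\rm M}(E)&=\sup_{\nu\ge0}\min_p
\Big\{\max_{q:\,D(q\|P)\le E}{\rm E}_q[f_X]-\nu\Delta\Big\}.
\label{eq:RM}
\end{align}
\end{lemma}

{\it Proof:} Start from the standard formula
$R(\Delta|q)=\sup_\nu\min_p\{{\rm E}_q[f_X]-\nu\Delta\}$ \cite{CK}. Since
$f_x$ is convex in $p$, the minimax theorem allows us to exchange
$\max_q$ and $\min_p$. This gives (\ref{eq:RM}). For (\ref{eq:cut}), we
then use the Gibbs variational formula. \hfill\IEEEQED

For a channel $W$ from $\X$ to $\Y$ and $0<\alpha\le1$, define
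\[
\Phi_W(\alpha):=\min_p\Big[\sum_y\Big(\sum_xp(x)W(y|x)^\alpha
\Big)^{1/\alpha}\Big]^\alpha,
\]
where $p$ now ranges over input distributions. Gallager's function is
$E_0(\rho):=-\alpha^{-1}\log\Phi_W(\alpha)$ with $\alpha=1/(1+\rho)$.
The random coding exponent and Dueck and K\"orner's exponent are
\begin{align*}
E_{\rm r}(R)&:=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\},\\
G_{\rm DK}(R)&:=\min_{q_{XY}}\{D(q_{Y|X}\|W|q_X)+|R-I(q_{XY})|^+\},
\end{align*}
where $I$ denotes mutual information. We say that $R$ is above the
critical rate if $\sup_{\rho\ge0}\{E_0(\rho)-\rho R\}$ is attained at
some $\rho<1$. For a positive channel and such a rate, $E_{\rm r}(R)$
equals the reliability function \cite{Gallager,SGB}.

An instance lists the relevant data among
$P,d,\Delta,W,R,E,\lambda$ as rational numbers. Let $N$ be its length
in bits. The \emph{precision exponent} of a quantity is the infimum of
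all $a\ge0$ for which some deterministic algorithm, given an instance
and $\ep\in\{\frac12,\frac14,\ldots\}$, approximates the quantity within
$\ep$ in time $\ep^{-a}\poly(N)$. The polynomial may depend on $a$.

A $w$-CNF formula is a conjunction of distinct clauses, each with at
most $w$ literals. SETH \cite{IP} asserts that for each $c<1$ there is
a $w$ such that satisfiability of $w$-CNF formulas in $n$ variables
cannot be decided in time $2^{cn}\poly(n)$. Our main result is the
following.

\begin{theorem}\label{th:main}
The precision exponent is $0$ for $G_{\rm CK}$, for $G_{\rm DK}$, and
for $\Rcut{\lambda}$ with $0<\lambda\le1$. If SETH holds, then it equals
\begin{itemize}
\item[a)] $1$ for $R_{\rm M}$, even when $P$ is uniform,
$d(x,y)\in\{0,1,2\}$, $\Delta=1$, and $E\ge\log|\X|$;
\item[b)] $1/2$ for $\Rcut{-\rho}$, for every fixed rational $\rho>0$;
\item[c)] $1/2$ for $E_{\rm r}$, even when $W$ is positive and $R$ is
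above the critical rate.
\end{itemize}
\end{theorem}

Section~\ref{sec:alg} proves the upper bounds.
Sections~\ref{sec:source} and~\ref{sec:channel} prove the lower bounds.

\section{Algorithms}\label{sec:alg}
We use the ellipsoid method in the following form
\cite[Ch.~4]{GLS}. Let $F$ be a convex function on a nonempty rational
polytope, both described by $N'$ bits. Suppose that $F$ can be
evaluated in time polynomial in $N'$ and the number of bits involved,
and that $|F(u)-F(u')|\le2^{\poly(N')}\|u-u'\|^{1/2}$. Then $\min F$ can
be computed to $\ell$ bits in time $\poly(N',\ell)$. All convex
programs below meet these conditions with $N'=\poly(N,\log\ep^{-1})$.

\begin{proposition}\label{pr:alg}
Up to a factor $\poly(N,\log\ep^{-1})$, accuracy $\ep$ can be attained
in time
\begin{itemize}
\item[a)] $1$ for $G_{\rm CK}$, $G_{\rm DK}$, and $\Rcut{\lambda}$ with
$0<\lambda\le1$;
\item[b)] $1/\ep$ for $R_{\rm M}$;
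\item[c)] $1+\sqrt{\rho/\ep}$ for $\Rcut{-\rho}$;
\item[d)] $1/\sqrt\ep$ for $E_{\rm r}$.
\end{itemize}
\end{proposition}

{\it Proof:} Part a) follows from known convexity. The functions
$D(q_X\|P)$ and $I(q_{XY})+D(q_X\|P)$ are convex in $q_{XY}$. Hence
$G_{\rm CK}$ and $\Rcut{\lambda}$ are minima of convex functions over the
polytope ${\rm E}_q[d]\le\Delta$ \cite{JO}. Likewise,
$D(q_{Y|X}\|W|q_X)$ and $D(q_{Y|X}\|W|q_X)-I(q_{XY})$ are convex on the
distributions that vanish where $W$ does. This covers $G_{\rm DK}$.

For Parts b) and c), we may assume $d\not\equiv0$. Put $\eta=\ep/10$
and $\Lambda=\lceil\log_2(|\Y|/\eta)\rceil$. In (\ref{eq:cut}) and
(\ref{eq:RM}), restrict $p$ by $p(y)\ge\eta/|\Y|$, and let $F(\nu)$ be
the resulting minimum over $p$. Mixing with the uniform distribution
shows that the restriction costs at most $-\log(1-\eta)\le2\eta$. The
function $f_x$ is concave and nondecreasing in $\nu$ and vanishes at
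$\nu=0$. Since each row of $d$ contains a zero,
\begin{align}
0\le\nu\,\partial_\nu f_x\le f_x\le\Lambda. \label{eq:slope}
\end{align}

Let $d_{\min}$ and $d_{\max}$ be the least and greatest positive values
of $d$. Set $\nu_-=\eta/d_{\max}$ and $\nu_+=2\Lambda/d_{\min}$. We have
$F(0)=0$, and $F\le\eta$ on $[0,\nu_-]$. Beyond $\nu_+$, each $f_x$
grows by at most $\log(1+e^{-\Lambda})\le\eta$. It therefore suffices to
maximize $|F|^+$ over $[\nu_-,\nu_+]$. Cover this range by
$O(N+\log\ep^{-1})$ intervals of the form $[\nu,2\nu]$, and cut each
into $T$ equal cells. A cell with left end $\nu_0$ has length at most
$\nu_0/T$.

For Part b), take $T=\lceil\Lambda/\eta\rceil$. By (\ref{eq:slope}),
$F\le F(\nu_0)+\eta$ on each cell, so we only evaluate $F$ at left
ends. Each evaluation is a convex program in $p$. By Lagrange duality,
the inner maximum in (\ref{eq:RM}) equals
\[
\inf_{\mu>0}\big\{\mu E+\mu\log{\rm E}_P[e^{f_X/\mu}]\big\},
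\]
which is again a convex program. Its second term is nonincreasing in
$\mu$ and lies between ${\rm E}_P[f_X]$ and
${\rm E}_P[f_X]+\Lambda^2/\mu$. Thus, for accuracy $\delta<1$, we may
restrict $\mu$ to $[\delta/(1+E),\Lambda^2/\delta]$.

For Part c), take $T=\lceil\Lambda\sqrt{\rho/\eta}\rceil$. The second
derivative in $\nu$ of the braces in (\ref{eq:cut}) is
${\rm E}[\partial_\nu^2f_X]+\rho{\rm Var}[\partial_\nu f_X]$, taken under
the distribution proportional to $P(x)e^{\rho f_x}$. By
(\ref{eq:slope}), it is at most $\rho\Lambda^2/\nu_0^2$ on the cell.
Therefore
\[
F(\nu)-\frac{\rho\Lambda^2}{2\nu_0^2}(\nu-\nu_0)^2
\]
is a minimum of concave functions and is itself concave on the cell.
It differs from $F$ by at most $\eta$ there. We maximize it on each
cell, evaluating $F$ by a convex program in $p$.

For Part d), fix an input distribution $p$ and let $0\le\rho\le1$. Put
$s_y=\sum_xp(x)W(y|x)^\alpha$ and $S=\sum_ys_y^{1+\rho}$, omitting the
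$y$ with $s_y=0$. Then $s_y\le1$ and
$S\ge\sum_xp(x)^{1+\rho}\ge1/|\X|$. Let $\ell=O(N)$ bound $|\log W(y|x)|$
on the positive entries. The function $g_y=(1+\rho)\log s_y$ satisfies
$|g_y'|\le|\log s_y|+\ell$ and $0\le g_y''\le\ell^2$. Since
$s\log^2s\le1$ on $(0,1]$, we obtain
\[
(\log S)''\le\sum_y\frac{s_y^{1+\rho}}{S}\big(g_y''+g_y'^2\big)
\le3\ell^2+2|\X||\Y|=:C.
\]
Let $(\rho^*,p^*)$ maximize $-\log S-\rho R$. Either $\rho^*\in\{0,1\}$,
or the derivative in $\rho$ vanishes there. Hence the grid
$\{0,1/T,\ldots,1\}$ with $T=\lceil\sqrt{C/\ep}\rceil$ loses at most
$\ep/2$. At each grid point we minimize $S$, which is convex in $p$.
\hfill\IEEEQED

\section{Optimality of the Algorithms for Source Coding}\label{sec:source}
A \emph{pencil} is a matrix $M(t)=M_0+tM_1$, with $M_0$ and $M_1$
integer matrices, whose rows come in pairs of opposite sign. We index
rows by $j$ and columns by $i$. Its \emph{value} is
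\[
v(t):=\min_\xi\max_j\,(M(t)\xi)_j=\min_\xi\|M(t)\xi\|_\infty,
\]
where $\xi$ ranges over probability vectors. Every column of a pencil
sums to zero.

\begin{lemma}\label{lm:pencil}
Fix $w$ and a rational $\gamma\in(0,1)$. There is an integer $B$ with the
following property. From a $w$-CNF formula in $n$ variables, with $n$
large, one can construct in time $\poly(n)$ two pencils $M$ and $M'$
whose coefficients are at most $B$ in absolute value. With
$\theta=2^{-(1+\gamma)n}$, their values $v$ and $v'$ satisfy:
\begin{itemize}
\item[a)] If the formula is unsatisfiable, then $v(t)\ge\theta$ and
$v'(t)=0$ for every real $t$.
\item[b)] If it is satisfiable, then $v(t)=0$ and $v'(t)\ge\theta$ for
some $t\in[0,1]$. If a satisfying assignment makes the first $\ell$
variables false, we can take $t\le B2^{-\ell}$.
\end{itemize}
\end{lemma}

The proof is given in Appendix~A. To turn a pencil into a distortion
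measure or a channel, we use circulant blocks. Call a polynomial $h(z)$
\emph{$L$-admissible} if its coefficients are nonnegative multiples of
$1/L$ with sum one. It can then be written as
$h(z)=\frac1L\sum_{g\in\mathbb{Z}_L}z^{D(g)}$ with integers
$0\le D(g)\le\deg h$. We call $D$ an \emph{exponent list} of $h$.

\begin{lemma}\label{lm:avg}
Let $h_{ab}$ be $L$-admissible polynomials with exponent lists $D_{ab}$.
For a distribution $p(b,g')$ with marginal $\xi(b)$, put
\[
U_{ag}=\sum_{b,g'}p(b,g')z^{D_{ab}(g-g')}.
\]
The average of $U_{ag}$ over $g\in\mathbb{Z}_L$ is
$\sum_b\xi(b)h_{ab}(z)$. If $p(b,g')=\xi(b)/L$, then every $U_{ag}$
equals this average.
\end{lemma}

{\it Proof:} When one of $g,g'$ is fixed and the other runs over
$\mathbb{Z}_L$, so does $g-g'$. \hfill\IEEEQED

From now on $w$ and $\gamma$ are fixed and $n$ is large. The symbols
$c,c'$ denote positive constants that do not depend on the formula.

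\subsection{The inverse of Marton's exponent}
\begin{proposition}\label{pr:RM}
From the formula one can construct in time $\poly(n)$ an instance as in
Theorem~\ref{th:main}~a) such that $R_{\rm M}(E)=\log\frac{16}{15}$ if
the formula is satisfiable, and
$R_{\rm M}(E)\le\log\frac{16}{15}-c\theta$ otherwise.
\end{proposition}

{\it Proof:} Let $\kappa=1/(8B)$ and $L=128B$. For
$\sigma,\tau\in\{1,2\}$, define
\begin{align*}
h_{\sigma i,\tau j}(z)=z+\frac{1-z}{16}\big[&\sigma\tau-z(1+\sigma)(1+\tau)\\
&+\kappa M_{ji}(6z-3)\big].
\end{align*}
This polynomial equals $c_0+(1-c_0-c_2)z+c_2z^2$, where
$|16c_0-\sigma\tau|\le\frac12$ and
$|16c_2-(1+\sigma)(1+\tau)|\le\frac34$. So it is $L$-admissible, and
$c_0>0$. Take source letters $(\sigma,i,g)$ and reproduction letters
$(\tau,j,g')$, with distortion $D_{\sigma i,\tau j}(g-g')\in\{0,1,2\}$.
Every row contains a zero because $c_0>0$. Let $P$ be uniform,
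$\Delta=1$, and $E=|\X|$.

Every $q$ is feasible in (\ref{eq:RM}). With $z=e^{-\nu}$, we therefore
have $R_{\rm M}(E)=-\log\inf_{0<z\le1}V(z)$, where
\[
V(z)=\max_p\min_x\sum_yp(y)z^{d(x,y)-1}.
\]
By Lemma~\ref{lm:avg}, $V(z)$ is the value of the matrix game
$h_{\sigma i,\tau j}(z)/z$ in which the minimizer chooses $(\sigma,i)$.
Clearly $V(1)=1$. For $z<1$, put $s=z/(1-z)$. Then
\[
\sigma\tau-z(1+\sigma)(1+\tau)=\frac{(\sigma-s)(\tau-s)}{1+s}-s.
\]
The payoff is a function of $(\sigma,\tau)$ plus a function of $(i,j)$,
so the values of the two games add. Let $u(s)$ be the value of the
$2\times2$ game $(\sigma-s)(\tau-s)$. We obtain
\begin{align}
V(z)=\frac{15}{16}+\frac1{16s}
\Big[\frac{u(s)}{1+s}+\kappa v(6z-3)\Big]. \label{eq:V}
\end{align}

For $1\le s\le2$, either player can use a strategy with mean $s$, so
$u(s)=0$. For other $s$ all payoffs are positive, so $u(s)>0$. The
range $1\le s\le2$ is exactly the range $0\le6z-3\le1$. Thus
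$\inf V=15/16$ in the satisfiable case.

In the unsatisfiable case, (\ref{eq:V}) gives
$V\ge\frac{15}{16}+\kappa\theta/48$ for $s\le3$. For $s\ge3$, we have
$u(s)\ge(s-2)^2\ge s(1+s)/12$, and so
$V\ge\frac{15}{16}+\frac1{192}$. \hfill\IEEEQED

\subsection{The cutoff rate with a negative parameter}
Here a violated equation raises the objective function quadratically.
We therefore use the pencil $M'$.

\begin{proposition}\label{pr:cut}
Fix a rational $\rho>0$. From the formula one can construct in time
$\poly(n)$ a source such that $\Rcut{-\rho}\ge\theta^2/\poly(n)$ if the
formula is satisfiable, and $\Rcut{-\rho}=0$ otherwise.
\end{proposition}

{\it Proof:} Choose an integer $m\ge2$ such that $m\rho$ is an integer.
Let $\kappa=1/(8B2^m)$, and let $L\ge18\cdot8^m$ be a fixed multiple of
$1/\kappa$. Put $\beta(z)=((1+z)/2)^m$ and
\[
h_{ji}(z)=\beta(z)+\kappa(1-z)M'_{ji}(4z-1).
\]
The coefficients of the second term are at most $6B\kappa<2^{-m}$ in
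absolute value, so $h_{ji}$ is $L$-admissible. Let $J$ be the number of
rows of $M'$.

The source letters are $x=(s,j,g)$. Under $P$, the component $s$ is
binomial with parameters $m\rho$ and $1/2$, and $(j,g)$ is uniform and
independent of $s$. There are ordinary reproduction letters $(i,g')$,
with distortion $s/\rho+D_{ji}(g-g')$. For each source letter $x'$
there is also a special reproduction letter. Its distortion is $0$ at
$x=x'$ and $s/\rho+m$ at every other $x=(s,j,g)$. Set $\Delta=m$.

For $z=e^{-\nu}$, define $Z_x>0$ by $e^{-f_x}=z^{s/\rho}\beta(z)Z_x$. We
have ${\rm E}_P[z^{-s}]=\beta(z)^\rho z^{-m\rho}$. Hence the braces in
(\ref{eq:cut}) equal
\begin{align}
\rho^{-1}\log{\rm E}[Z^{-\rho}], \label{eq:Z}
\end{align}
where the expectation is under the distribution proportional to
$P(x)z^{-s}$. Under this distribution $(j,g)$ is still uniform.

Suppose that the formula is unsatisfiable. For each $z$ there is a
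$\xi$ with $M'(4z-1)\xi=0$. By Lemma~\ref{lm:avg}, the choice
$p(i,g')=\xi_i/L$ gives $Z\equiv1$. Thus $\Rcut{-\rho}\le0$, and $\nu=0$
gives equality.

Suppose that it is satisfiable. Choose $z\in[\frac14,\frac12]$ with
$v'(4z-1)\ge\theta$, and take any $p$. If $p$ gives mass $\pi$ to the
special letters, then $Z=(1-\pi)Z'+\pi Z''$, where $Z'$ and $Z''$ come
from distributions on the ordinary and special letters, respectively.
Both lie in $(0,8^m]$. Since the columns of $M'$ sum to zero,
${\rm E}[Z']=1$. Also,
\[
{\rm E}[Z'']\le\Big(\frac{2z}{1+z}\Big)^m+\frac{8^m}{L}\le\frac12.
\]
It follows that
\begin{align*}
{\rm E}[Z^{-\rho}]-1
&\stackrel{\rm(a)}{\ge}\rho\pi/2+c\,{\rm E}[(Z-1)^2]\\
&\stackrel{\rm(b)}{\ge}c'\,{\rm E}[(Z'-1)^2]
\stackrel{\rm(c)}{\ge}\frac{c'}{J}\Big(\frac{\kappa\theta}{2}\Big)^2.
\end{align*}
Step (a) uses $Z^{-\rho}\ge1-\rho(Z-1)+c(Z-1)^2$ on $(0,8^m]$. Step (b)
uses $|Z-Z'|\le8^m\pi$ and $\pi^2\le\pi$. For Step (c),
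Lemma~\ref{lm:avg} shows that the average of $Z'-1$ over $g$ is
$\kappa(1-z)(M'\xi)_j/\beta(z)$. This is at least $\kappa\theta/2$ for
some $j$, and we apply Jensen's inequality. The claim now follows from
(\ref{eq:Z}). \hfill\IEEEQED

\section{Optimality of the Algorithm for Channel Coding}\label{sec:channel}
In both source constructions, the objective function is constant on an
interval of slopes when the pencil is removed. For channels we cancel
its curvature to an arbitrary finite order by adding a fixed channel
in parallel. Put $\alpha_0=\log_2\frac32\in(\frac12,\frac34)$ and
\[
\phi(\alpha)=\Big(\frac37\Big)^\alpha\,\frac{1+2^\alpha+4^\alpha}{3}.
\]

\begin{lemma}\label{lm:flat}
For every even $K\ge4$ there are a positive channel $V$ and constants
$R^*,E^*,c_*>0$ such that
\[
\Psi(\alpha):=\log[\Phi_V(\alpha)\phi(\alpha)]+(1-\alpha)R^*+\alpha E^*
\]
has the following properties:
\begin{itemize}
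\item[a)] $\Psi\ge0$ on $(0,1]$, and $\Psi\ge c_*$ on
$(0,1]\setminus(\frac12,\frac34)$.
\item[b)] $\Psi(\alpha)\le2(\alpha-\alpha_0)^K$ in a neighborhood of
$\alpha_0$.
\end{itemize}
The entries of $V$ and the numbers $R^*,E^*$ can be computed to $\ell$
bits in time $\poly(\ell)$.
\end{lemma}

The proof is given in Appendix~B.

\begin{proposition}\label{pr:ch}
Fix an even $K\ge10/\gamma$ in Lemma~\ref{lm:flat}. From the formula one
can construct in time $\poly(n)$ a positive rational channel and a
rational rate $R$ above its critical rate such that
$E_{\rm r}(R)\ge E^*-O(2^{-10n})$ if the formula is satisfiable, and
$E_{\rm r}(R)\le E^*-2^{-(2+7\gamma)n}$ otherwise.
\end{proposition}

{\it Proof:} Put $\lceil\gamma n\rceil$ new variables in front of the
given ones, and force them to be false by unit clauses. Apply
Lemma~\ref{lm:pencil} to the new formula. We obtain a pencil $M$ with
$J$ rows and a margin $\theta\ge c\,2^{-(1+3\gamma)n}$. In the
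satisfiable case, $v(t)=0$ for some $t\ge0$ with $t=O(2^{-\gamma n})$.

Let $1/\kappa$ be a fixed integer with
$\kappa B\le\min\{c_*,\frac1{12}\}$, and let $L=6/\kappa$. The polynomials
\[
h_{ji}(z)=\frac{1+z+z^2}{3}+\kappa(z-1)M_{ji}\big(z-\tfrac32\big)
\]
are $L$-admissible. Define
\[
U(j,g|i,g')=\frac{3}{7JL}\,2^{D_{ji}(g-g')}.
\]
The average of $h_{ji}(2)$ over $j$ is $7/3$, so $U$ is a channel. Put
$z=2^\alpha$ and $b_j=\sum_i\xi_ih_{ji}(z)\in[1,4]$. Lemma~\ref{lm:avg}
and Jensen's inequality give
\[
\Phi_U(\alpha)=\Big(\frac37\Big)^\alpha
\min_\xi\Big(\frac1J\sum_jb_j^{1/\alpha}\Big)^\alpha.
\]
The average of the $b_j$ is $(1+z+z^2)/3$ for every $\xi$. Hence
$\Theta(\alpha):=\log[\Phi_U(\alpha)/\phi(\alpha)]$ is nonnegative, and
it vanishes if $v(z-\frac32)=0$. For $\alpha\in[\frac12,\frac34]$, the
function $b^{1/\alpha}$ is uniformly strongly convex on $[1,4]$, so
\begin{align}
\Theta(\alpha)\ge c\,v\big(2^\alpha-\tfrac32\big)^2/J. \label{eq:Theta}
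\end{align}
At $\alpha_0$, each $b_j$ is within $\kappa B/2$ of the average. Thus
$\Theta(\alpha_0)\le c_*/2$.

Let $W=U\times V$ be the parallel channel. For each $\rho\ge0$, the
function $E_0(\rho)$ is additive over parallel channels
\cite[Theorem~5]{Gallager}. Therefore
\begin{align}
E_0(\rho)-\rho R^*=E^*-\frac{\Psi(\alpha)+\Theta(\alpha)}{\alpha}.
\label{eq:E0}
\end{align}
In the satisfiable case, $\Theta$ vanishes at some
$\alpha=\alpha_0+O(2^{-\gamma n})$. There $\Psi=O(2^{-10n})$ by
Lemma~\ref{lm:flat}~b). In the unsatisfiable case, (\ref{eq:Theta}) and
Lemma~\ref{lm:flat}~a) bound (\ref{eq:E0}) from above by
$E^*-2^{-(2+6\gamma)n}/\poly(n)$ for all $\rho\ge0$.

Finally, replace $R^*$ by a rational $R$ within $\delta=2^{-10n}$ of it.
Replace $V$ by a rational channel whose entries change by factors in
$[e^{-\delta},e^\delta]$. This needs $O(n)$ bits and changes the left
side of (\ref{eq:E0}) by at most $(1+\rho)\delta=\delta/\alpha$. The two
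bounds on $E_{\rm r}(R)$ follow. In both cases, the new left side is at
least $E^*-c_*-2\delta$ at $\alpha_0$, and at most $E^*-2(c_*-\delta)$
for $\alpha\le\frac12$. So $R$ is above the critical rate.
\hfill\IEEEQED

{\it Proof of Theorem~\ref{th:main}:} The upper bounds follow from
Proposition~\ref{pr:alg}. Put $k=1$ in case a), and $k=2$ in cases b)
and c). Suppose that there is an algorithm with running time
$\ep^{-a}\poly(N)$ for some $a<1/k$. Choose $\gamma$ with
$a(k+8\gamma)<1$. By Propositions~\ref{pr:RM}--\ref{pr:ch}, for every $w$
and large $n$, one call with $N=\poly(n)$ and
$\ep=2^{-\lceil(k+8\gamma)n\rceil}$ decides satisfiability. This takes
time $2^{a(k+8\gamma)n}\poly(n)$. The number $a(k+8\gamma)$ does not
depend on $w$, which contradicts SETH. \hfill\IEEEQED

\section{Conclusion}
Under SETH, the precision exponent of the cutoff rate jumps from $0$ to
$1/2$ as soon as its parameter becomes negative. The inverse of
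Marton's exponent has precision exponent $1$, while the channel
reliability function above the critical rate has precision exponent
$1/2$. Unless SETH fails, no iterative scheme or convex reformulation
can improve these powers of the accuracy while remaining polynomial in
the input length.

\appendix

\subsection{Proof of Lemma~\ref{lm:pencil}}
\emph{Construction of $M$.} Fix an integer $b>10/\gamma$, and put $A=2^b$
and $B=4A$. Split the variables into $k=\lceil n/b\rceil$ consecutive
blocks of length $b$, filling the last block with unused variables. An
assignment is then a string of digits
$a_1,\ldots,a_k\in\{0,\ldots,A-1\}$, where the digit $0$ means that the
whole block is false. Write $(m,a)\models C$ if giving block $m$ the
value $a$ makes a literal of the clause $C$ true.

Consider the following homogeneous equations in nonnegative unknowns
$u$, $u_{ma}$, $u_{mala'}$, $r_{mal}$, $s_{mal}$, and $s_C$. Here
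$1\le m\le k$, the symbols $a,a'$ are digits, and $C$ is a clause.
\begin{align}
&\textstyle\sum_au_{ma}=u, \label{g1}\\
&\textstyle\sum_{a'}u_{mala'}=u_{ma},\quad\sum_au_{mala'}=u_{la'},
 \label{g2}\\
&r_{ma0}=t\,u_{ma}, \label{g3}\\
&\textstyle r_{mal}=Br_{ma,l-1}-4\sum_{a'}a'u_{mala'}, \label{g4}\\
&r_{mam}=Br_{ma,m-1}-4a\,u_{ma}, \label{g5}\\
&r_{mal}+s_{mal}=u_{ma}\quad(0\le l\le m), \label{g6}\\
&\textstyle\sum_{(m,a)\models C}u_{ma}=u+s_C. \label{g7}
\end{align}
In (\ref{g2}) and (\ref{g4}), the range of $l$ is $1\le l<m$. The rows of
$M(t)$ are these equations, each taken with both signs. The numbers $I$
of columns and $J$ of rows are polynomial in $n$.

\emph{The satisfiable case.} For a satisfying assignment, put
$t_l=4\sum_{m>l}a_mB^{l-m}\in[0,1]$ and $t=t_0$. Then
$t_l=Bt_{l-1}-4a_l$. Let $u=1$, let $u_{ma}$ be the indicator of $a=a_m$,
and set $u_{mala'}=u_{ma}u_{la'}$ and $r_{mal}=t_lu_{ma}$. The unknowns
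determined by (\ref{g6}) and (\ref{g7}) are nonnegative, and all
equations hold. After normalization we get $v(t)=0$. If the first $\ell$
variables are false, then $t\le B^{-\lfloor\ell/b\rfloor}\le B2^{-\ell}$.

\emph{The unsatisfiable case.} Take any real $t$ and any nonnegative
values of the unknowns with sum one. Let $\eta$ be the sum of the
absolute residuals of (\ref{g1})--(\ref{g7}). Starting from $t_0=t$, let
$a_m^*$ be a digit that minimizes $|Bt_{m-1}-4a|$, and put
$t_m=Bt_{m-1}-4a_m^*$. The triangle inequality gives
$|Bt_{m-1}-4a|\ge2|a-a_m^*|$. Hence
\begin{align}
|Bt_{m-1}-4a|-1\ge|a-a_m^*|\quad\text{for }a\ne a_m^*. \label{eq:digit}
\end{align}
Define
\[
e_m=\sum_a|a-a_m^*|u_{ma},\qquad
\delta_{ml}=\sum_a|r_{mal}-t_lu_{ma}|.
\]
By (\ref{g3}), $\delta_{m0}\le\eta$. For $1\le l<m$, the difference
$r_{mal}-t_lu_{ma}$ equals, up to the residual of (\ref{g4}),
\begin{align*}
&B(r_{ma,l-1}-t_{l-1}u_{ma})-4\sum_{a'}(a'-a_l^*)u_{mala'}\\
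&\quad-4a_l^*\Big(\sum_{a'}u_{mala'}-u_{ma}\Big).
\end{align*}
Sum the absolute values over $a$ and use both equations in (\ref{g2}).
Each residual occurs at most once, with a weight at most $B$. Thus
\begin{align}
\delta_{ml}\le B\delta_{m,l-1}+4e_l+B\eta. \label{eq:rec1}
\end{align}
Up to the residual of (\ref{g5}), we also have
\[
(Bt_{m-1}-4a)u_{ma}=r_{mam}-B(r_{ma,m-1}-t_{m-1}u_{ma}).
\]
Moreover, $0\le r_{mam}\le u_{ma}$ up to the residual of (\ref{g6}).
Summing over $a\ne a_m^*$ and using (\ref{eq:digit}), we obtain
\begin{align}
e_m\le B\delta_{m,m-1}+\eta. \label{eq:rec2}
\end{align}
Iterating (\ref{eq:rec1}) and substituting into (\ref{eq:rec2}) gives
\[
B^{-m}e_m\le4\Big(\eta+\sum_{l<m}B^{-l}e_l\Big).
\]
By induction, $\eta+\sum_{l\le k}B^{-l}e_l\le5^k\eta$.

The assignment $a^*$ violates some clause $C$. For this clause,
$(m,a)\models C$ implies $a\ne a_m^*$. Hence (\ref{g7}) gives
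\[
u\le\eta+\sum_me_m\le(5B)^k\eta.
\]
By (\ref{g1}), (\ref{g2}), (\ref{g6}), and (\ref{g7}), every unknown is
at most $ku+\eta$. The unknowns have sum one, so
$1\le2Ik(5B)^k\eta$. Since $5B<2^{b+5}$ and $5/b<\gamma/2$, for large $n$
we conclude that
\[
v(t)\ge\frac{1}{2IJk(5B)^k}\ge2^{-h}\ge\theta,
\qquad h:=\lceil(1+\gamma/2)n\rceil.
\]

\emph{Construction of $M'$.} Take nonnegative unknowns $p_j$, $s_i$, and
$y_0,\ldots,y_h$. The rows of $M'(t)$ are the following equations, again
with both signs:
\begin{align}
&\textstyle\sum_jp_j=y_0,\qquad y_{l-1}=2y_l\quad(1\le l\le h),
 \label{d1}\\
&\textstyle\sum_jp_jM_{ji}(t)=y_h+s_i. \label{d2}
\end{align}
If the formula is unsatisfiable, the minimax theorem gives, for each
$t$, a probability vector $p$ with $\sum_jp_jM_{ji}(t)\ge2^{-h}$ for all
$i$. It extends to a nonnegative solution, so $v'(t)=0$.

If the formula is satisfiable, take the above $t\in[0,1]$ and a
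probability vector $\xi$ with $M(t)\xi=0$. Consider nonnegative unknowns
with sum one and total absolute residual $\eta$. Averaging (\ref{d2})
with the weights $\xi_i$ bounds $y_h$ by the total residual of
(\ref{d2}). Then (\ref{d1}) shows that every $y_l$, and also
$\sum_jp_j$, is at most $2^h\eta$. By (\ref{d2}), $s_i\le3B2^h\eta$. If
$M'$ has $I'$ columns and $J'$ rows, we obtain
$v'(t)\ge(3BI'J'2^h)^{-1}\ge\theta$ for large $n$. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lm:flat}}
Put $H=K+2$. Choose distinct positive rationals $w_g$,
$g\in\mathbb{Z}_H$, with mean one, and let
$\beta(\alpha)=\frac1H\sum_gw_g^\alpha$. The function $\log(\beta\phi)$
has a positive second derivative and vanishes at $0$ and $1$. Its
tangent at $\alpha_0$ is therefore $-(1-\alpha)R^*-\alpha E^*$ for some
$R^*,E^*>0$. Put $h=\alpha-\alpha_0$ and
\[
\psi(\alpha)=\log[\beta(\alpha)\phi(\alpha)]+(1-\alpha)R^*+\alpha E^*.
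\]
Then $\psi>0$ except at $\alpha_0$, where it has a zero of order two.
For a vector indexed by $j=\pm1$, write
$\|b\|_s=(\frac12\sum_j|b_j|^s)^{1/s}$.

\emph{Target functions.} Near $(\alpha_0,0)$, the function
\[
\Gamma(\alpha,\zeta)=\log\|(1+\zeta,1-\zeta)\|_{1/(1-\alpha)}
\]
equals $\zeta^2\Gamma_1(\alpha,\zeta)$, where $\Gamma_1$ is analytic and
$\Gamma_1(\alpha,0)=\alpha/(2-2\alpha)>0$. Likewise,
$\psi-h^K=h^2\psi_1$ with $\psi_1$ analytic and positive near
$\alpha_0$. Apply the implicit function theorem to
$\zeta\sqrt{\Gamma_1}=h\sqrt{\psi_1}$. It gives an $r>0$ and an analytic
function $\zeta(\alpha)$ on $|h|\le r$ with $\zeta(\alpha_0)=0$,
$|\zeta|<1$, and
\begin{align}
\Gamma(\alpha,\zeta(\alpha))=\psi(\alpha)-h^K. \label{eq:zeta}
\end{align}
We take $r$ so small that this interval lies in $(\frac12,\frac34)$. For
a small rational $\sigma>0$ and $i,j\in\{\pm1\}$, define
\[
a^*_{ij}(\alpha)=\beta(\alpha)+\sigma\,ij\,(1-j\zeta(\alpha)).
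\]
For both values of $i$, these functions satisfy
\begin{align}
\frac12\sum_j(1+j\zeta)a^*_{ij}=\beta. \label{eq:orth}
\end{align}

\emph{Realization by a channel.} Consider the map from $\mathbb{R}^H$ to
itself given by
\[
T(\omega)=\frac1H\sum_g\big(e^{\omega_g},\,e^{\alpha_0\omega_g},\,
\omega_ge^{\alpha_0\omega_g},\ldots,\omega_g^Ke^{\alpha_0\omega_g}\big).
\]
Its Jacobian is nonsingular at $\omega^0=(\log w_g)_g$. Otherwise, some
function $c\,e^{(1-\alpha_0)x}+Q(x)$, with $Q$ a polynomial of degree at
most $K$ and $(c,Q)\ne(0,0)$, would have $K+2$ distinct zeros. Applying
Rolle's theorem $K+1$ times gives $c=0$, and then $Q=0$.

By the inverse function theorem, for small $\sigma$ there are vectors
$\omega^{ij}=\omega^0+O(\sigma)$ with the following property. The
function $a_{ij}(\alpha)=\frac1H\sum_g\exp(\alpha\omega_g^{ij})$
satisfies $a_{ij}(1)=1$, and its derivatives of orders $0,\ldots,K$ at
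$\alpha_0$ agree with those of $a^*_{ij}$. The differences
$a_{ij}-\beta$ and $a^*_{ij}-\beta$ are $O(\sigma)$ together with their
first $K+1$ derivatives. By Taylor's theorem, there is a $C$
independent of $\sigma$ such that
\begin{align}
|a_{ij}-a^*_{ij}|&\le C\sigma|h|^{K+1}&&(|h|\le r), \label{eq:near}\\
|a_{ij}-\beta|&\le C\sigma&&(0\le\alpha\le1). \label{eq:far}
\end{align}
Define the positive channel
$V(j,g|i,g')=\exp(\omega^{ij}_{g-g'})/(2H)$. Averaging over
$\mathbb{Z}_H$ as in Lemma~\ref{lm:avg} gives
\[
\Phi_V(\alpha)=\min_\xi
\Big\|\Big(\sum_i\xi_ia_{ij}(\alpha)\Big)_j\Big\|_{1/\alpha}.
\]

\emph{Part a).} Let $|h|\le r$. H\"older's inequality with the vector
$(1+j\zeta)_j$, together with (\ref{eq:orth}) and (\ref{eq:near}), gives
$\Phi_V\ge(\beta-C\sigma|h|^{K+1})e^{-\Gamma}$. By (\ref{eq:zeta}),
\[
\Psi\ge h^K-O(\sigma|h|^{K+1})\ge0
\]
when $\sigma$ is small. For $|h|\ge r$, (\ref{eq:far}) gives
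$\Psi\ge\psi-O(\sigma)$, which exceeds a positive constant $c_*$ when
$\sigma$ is small. We now fix such a $\sigma$.

\emph{Part b).} Put $s=\alpha/(1-\alpha)$ and
\[
\pi=\frac{\beta}{\sigma}\cdot
\frac{(1+\zeta)^s-(1-\zeta)^s}{(1+\zeta)^{s+1}+(1-\zeta)^{s+1}}.
\]
This tends to zero as $\alpha\to\alpha_0$. Hence $\xi_i=(1+i\pi)/2$ is a
probability vector near $\alpha_0$. For this choice,
$b_j=\sum_i\xi_ia^*_{ij}$ is proportional to $(1+j\zeta)^s$, which is
the case of equality in H\"older's inequality. So
$\|b\|_{1/\alpha}=\beta e^{-\Gamma}$. By (\ref{eq:near}) and
(\ref{eq:zeta}), $\Psi\le h^K+O(|h|^{K+1})\le2h^K$ near $\alpha_0$.

\emph{Computation.} The numbers $R^*$ and $E^*$, and the first $K$
derivatives of $\zeta$ at $\alpha_0$, are fixed expressions built from
rationals by arithmetic, square roots, $\exp$, and $\log$. They can thus
be computed to $\ell$ bits in time $\poly(\ell)$, and so can the
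prescribed values $T(\omega^{ij})$. Each $\omega^{ij}$ is a nonsingular
solution of a fixed system of equations. Newton's method, started from
a fixed rational point close to it, gives $\ell$ bits in time
$\poly(\ell)$. \hfill\IEEEQED

\end{document}
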